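\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hs}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{Optimal intrinsic dimension bounds for sub-Gaussian matrices\\ over arbitrary sets of directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

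\begin{abstract}
Martinez-Taboada and Ramdas proved that $\Pb(\|S\|\geq r)\leq 2d'e^{-r^2/2}$ for a sum $S$ of independent sub-Gaussian self-adjoint operators whose variance proxy has norm at most one and trace at most $d'$. We determine how far this can be improved, for matrices of any size, when $\ip{x}{Sx}$ has to be controlled only on a given compact set $\K$ of unit vectors. Up to universal constants, the worst-case expected maximum equals one plus a chaining functional that uses subspaces in place of nets and squared distances in place of distances. For fixed $\K$ and $r\to\infty$, the optimal replacement for $d'$ is exactly the largest exponential von Neumann entropy of a mixture of the projections $xx^*$, $x\in\K$, with rank at most $d'$. In particular, the constant $2$ cannot be lowered. Gaussian series attain the worst-case expected maximum within a factor of order $\log\log d'$, and we construct sets on which they lose this entire factor.
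\end{abstract}

\section{Introduction}

Let $S=X_1+\dots+X_n$ be a sum of independent, centered, self-adjoint random matrices. A bound on $\|S\|$ controls the quadratic form $\ip{x}{Sx}$ at all unit vectors simultaneously, and it pays for this with a dimensional factor. \citet{MR} obtained an intrinsic form of this factor with small constants. If the summands are sub-Gaussian and their total variance proxy has norm at most one and trace at most $d'$, then
\begin{align}\label{eq:source}
\Pb(\lambda_{\max}(S)\geq r)\leq \frac{e}{e-1}\,d'e^{-r^2/2},\qquad \Pb(\|S\|\geq r)\leq 2d'e^{-r^2/2}.
\end{align}

\paragraph{From the sphere to a set of directions.}
On the whole sphere, diagonal examples leave little room for improvement. Often, however, only some directions matter: smooth functions in a kernel method, a neighborhood of an eigenvector, or a family of quantum states. For a compact set $\K$ of unit vectors, write
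\[
Z_\K(S):=\max_{x\in\K}|\ip{x}{Sx}|,\qquad Z_\K^+(S):=\max_{x\in\K}\ip{x}{Sx}.
\]
Inequality~\eqref{eq:source} charges the same price for every $\K$. It says that $Z_\K(S)$ is typically at most of order $\sqrt{\log (ed')}$, and that its tail has prefactor at most $2d'$. We ask for the best possible version of each statement, with the hypothesis left unchanged.

\paragraph{Two sharp answers.}
The two statements turn out to be governed by different notions of dimension.
\begin{itemize}
\item \textbf{The typical size.} Put $N_k:=2^{2^k}$ and
\begin{align}\label{eq:gamma}
\gamma(\K,d'):=\inf_{(E_k)}\ \max_{x\in\K}\ \sum_{k\geq0:\,N_k\leq d'}2^{k/2}\dist(x,E_k)^2,
\end{align}
where each $E_k$ ranges over linear subspaces of dimension at most $N_k$. The worst-case value of $\E Z_\K(S)$ is $1+\gamma(\K,d')$ up to universal constants (Theorem~\ref{thm:chain}).
\item \textbf{The prefactor.} Let $\Cc(\K)$ be the convex hull of $\{xx^*:x\in\K\}$, let $\Ent(\rho):=-\tr\rho\log\rho$, and put
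\begin{align}\label{eq:D}
\D(\K,d'):=\max\big\{e^{\Ent(\rho)}:\rho\in\Cc(\K),\ \operatorname{rank}\rho\leq d'\big\}.
\end{align}
For fixed $\K$ and $d'$, the worst-case value of $\Pb(Z_\K(S)\geq r)$ is $(2+o(1))\D(\K,d')e^{-r^2/2}$ as $r\to\infty$ (Theorem~\ref{thm:tail}).
\end{itemize}
Both lower bounds hold for every $\K$, and they use at most two summands. One might expect Gaussian series to be extremal, at least up to constants. They are not. For all large $d$ there is a set in $\R^d$ on which every Gaussian series with $\|\E S^2\|\leq1$ has expected maximum $O(1)$, while a sub-Gaussian matrix reaches order $\log\log d$. No larger separation is possible (Theorem~\ref{thm:gauss}).

\section{Related work}

\paragraph{Bounds on the operator norm.}
The matrix Laplace transform method is due to \citet{AW} and \citet{Tropp12}. Intrinsic dimension versions were given by \citet{Minsker} and \citet{Tropp15}, and sharpened to~\eqref{eq:source} by \citet{MR}. Another line of work improves the dimensional term by using more information about the covariance of the summands \citep{BBvH,Tropp26,BKNPW}. We add no such information and vary the set of directions instead. We know of no earlier matching bounds for general sets in this model.

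\paragraph{Chaining and entropy.}
The functional~\eqref{eq:gamma} is modeled on the $\gamma_2$ functional of \citet{Talagrand}. Decompositions of a random matrix into blocks of doubly exponential size appear in \citet{LvHY}. Entropy bounds for quadratic forms belong to the PAC-Bayes approach \citep{Zhivotovskiy}, and the quantum relative entropy gives comparator-dependent regret bounds in \citet{GLWZ}. Without the rank constraint, $\log\D$ is the Holevo capacity of the states in $\K$, whose optimality conditions we borrow from \citet{SW}. The quantity $e^{\Ent}$ is the effective rank of \citet{RV}. We also use decoupling, Maurey's sampling argument, Sudakov's inequality and concentration on the sphere, for which see \citet{Vershynin}.

\section{Background}

Throughout, $\hs$ is $\R^d$ or $\mathbb{C}^d$, the set $\K$ is a nonempty compact subset of its unit sphere, and $d'\geq1$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. In particular, they do not depend on $d$.

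\paragraph{Sub-Gaussian sums.}
Let $\Sc(d')$ be the class of finite sums $S=\sum_iX_i$ of independent, centered, self-adjoint random matrices on $\hs$ for which there are deterministic $V_i\succeq0$ with
\begin{align}\label{eq:sg}
\log\E e^{\theta X_i}\preceq\frac{\theta^2}{2}V_i\quad(\theta\in\R),\qquad V:=\sum_iV_i\preceq I,\qquad\tr V\leq d'.
\end{align}
This is the hypothesis of \citet[Corollary 5.2]{MR}, scaled so that $\sigma=1$. Their result gives~\eqref{eq:source} for every $S\in\Sc(d')$; if $\tr V<1$, first enlarge $V_1$ to make $\tr V=1$. Taking $d'=d$ removes the trace constraint.

\paragraph{Lieb's concavity theorem.}
We use the theorem of \citet{Lieb} in the following form, obtained by iterating \citet[Corollary 3.3]{Tropp12}.

\begin{fact}\label{fact:lieb}
If $Y_1,\dots,Y_n$ are independent and self-adjoint with $\E e^{Y_i}$ finite and $\E\|Y_i\|<\infty$, and $H$ is deterministic and self-adjoint, then
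$\E\tr\exp(H+\sum_iY_i)\leq\tr\exp(H+\sum_i\log\E e^{Y_i})$.
\end{fact}

Suppose that $\sum_i\log\E e^{Y_i}\preceq bI$, and let $F$ be a subspace of dimension $m\geq1$ with projection $P$. Taking $H=-t(I-P)$ and letting $t\to\infty$ gives
\begin{align}\label{eq:local}
\E\exp\Big(\max_{x\in F,\,\|x\|=1}\Big\langle x,\sum_iY_ix\Big\rangle\Big)\leq me^b.
\end{align}

\paragraph{Density matrices.}
For $\rho\succeq0$ of trace one, let $T_\rho(N)$ be the sum of its eigenvalues after the $N$ largest. By Ky Fan's principle,
\begin{align}\label{eq:kyfan}
T_\rho(N)=\min_{0\preceq Q\preceq I,\ \tr Q\leq N}\tr\rho(I-Q),\qquad |T_\rho(N)-T_{\rho'}(N)|\leq\sqrt N\,\|\rho-\rho'\|_{\mathrm{HS}}.
\end{align}
The next fact is the equal-distance property of optimal ensembles \citep{SW}.

\begin{fact}\label{fact:kkt}
Let $\mathcal L$ be a compact set of unit vectors spanning $E$, and let $\rho$ maximize $\Ent$ over $\Cc(\mathcal L)$, with value $\chi$. Then $\rho$ is invertible on $E$. On $E$, the matrix $G:=\log\rho+\chi I$ satisfies $\tr e^G=e^\chi$ and $\ip{x}{Gx}\geq0$ for all $x\in\mathcal L$. Equality holds at every $x$ that has positive weight in a representation $\rho=\sum_x\mu_xxx^*$ over $\mathcal L$.
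\end{fact}

Indeed, the right derivative of $\Ent((1-t)\rho+txx^*)$ at zero must be nonpositive. It is $+\infty$ if $x$ is outside the range of $\rho$, and it is $-\ip{x}{Gx}$ otherwise. The equality case follows from $\tr\rho G=0$.

\paragraph{Rare jumps.}
A symmetric jump of size $a$ and probability about $e^{-L}$ has variance proxy about $a^2/(2L)$, as in the inequality of \citet{KS}. We need two precise versions, proved in Appendix~\ref{app:jump}.

\begin{lemma}\label{lem:jump}
The inequality $1+p(\cosh y-1)\leq e^{y^2/(4L)}$ holds for all $y\in\R$ if
\textup{(a)} $L>0$ and $0\leq p\leq e^{-L}$, or if
\textup{(b)} $L\geq7$ and $0\leq p\leq2(1-e^{-L/16})e^{-L}$.
\end{lemma}

\section{Master theorems}

Our first theorem gives the optimal confidence width, at all small error probabilities, up to universal constants.

\begin{theorem}\label{thm:chain}
There are universal constants $c,C,t_0>0$ such that the following hold, with $\gamma=\gamma(\K,d')$.
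\begin{enumerate}
\item[\textup{(a)}] Every $S\in\Sc(d')$ satisfies $\Pb\big(Z_\K(S)>C(\gamma+\sqrt t)\big)\leq e^{-t}$ for all $t\geq1$.
\item[\textup{(b)}] For each $t\geq t_0$, some $S\in\Sc(d')$ satisfies $\Pb\big(Z_\K(S)\geq c(\gamma+\sqrt t)\big)>e^{-t}$.
\end{enumerate}
Moreover, $\sup_{S\in\Sc(d')}\E Z_\K(S)\asymp1+\gamma$. A single summand suffices in the lower bounds.
\end{theorem}

Inequality~\eqref{eq:local} controls square blocks $PSP$. The upper bound needs the rectangular block $SP$, at a cost that depends only on its smaller side.

\begin{lemma}\label{lem:block}
Let $S\in\Sc(d)$ and let $P$ be a projection of rank $m\geq1$. For all $t\geq1$,
\[
\Pb\big(\|SP\|\geq C\sqrt{t+\log m}\big)\leq e^{-2t}.
\]
\end{lemma}

\begin{proof}
Write $|W|_p:=(\E\|W\|^p)^{1/p}$. Put $q:=t+\log m$ and $M:=|SP|_{2t}$, which is finite by~\eqref{eq:sg}. Then
\begin{align}\label{eq:split}
M^2=|PS^2P|_t\leq\Big|\sum_iPX_i^2P\Big|_t+\Big|\sum_{i\neq j}PX_iX_jP\Big|_t.
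\end{align}

Consider the first term. Since $X_i$ is centered, the spectrum of $\log\E e^{\theta X_i}$ lies in $[0,b]$, where $b=\theta^2/2$. On this interval $e^z-1\leq z(e^b-1)/b$, so
\[
\E e^{\theta X_i}-I\preceq(e^{\theta^2/2}-1)V_i.
\]
Averaging over $\theta\sim N(0,1/2)$ gives $\E e^{X_i^2/4}-I\preceq(\sqrt2-1)V_i$, and hence $\log\E e^{X_i^2/4}\preceq V_i$. By~\eqref{eq:local}, $\E\exp(\frac14\|\sum_iPX_i^2P\|)\leq em$. The first term in~\eqref{eq:split} is therefore at most $Cq$.

For the second term, write $S_J:=\sum_{i\in J}X_i$. The sum $\sum_{i\neq j}X_iX_j$ is four times the average of $S_JS_{J^c}$ over all subsets $J$ of the indices. Fix $J$, and let $R$ project onto the sum of the ranges of $P$ and $S_{J^c}P$. Then $R$ has rank at most $2m$, it is independent of $S_J$, and
\[
\|PS_JS_{J^c}P\|\leq\|RS_JR\|\,\|S_{J^c}P\|.
\]
Conditionally on $S_{J^c}$, inequality~\eqref{eq:local} with $Y_i=\pm uX_i$ gives $\Pb(\|RS_JR\|\geq u)\leq4me^{-u^2/2}$. The conditional $L^t$ norm of $\|RS_JR\|$ is thus at most $C\sqrt q$. Also $|S_{J^c}P|_t\leq M$ by Jensen's inequality, so the second term is at most $C\sqrt q\,M$.

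We conclude that $M^2\leq Cq+C\sqrt q\,M$, that is, $M\leq C\sqrt q$. Markov's inequality at level $eM$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $k^*$ be the least $k\geq0$ with $N_k>d'$, so that the sum in~\eqref{eq:gamma} runs over $k<k^*$.

\paragraph{Proving the upper bound.}
Take subspaces $E_k$ that attain~\eqref{eq:gamma} within an additive error of one. For $k<k^*$, let $P_k$ project onto $E_0+\dots+E_k$, which has dimension at most $2N_k$. For $k\geq k^*$, let $P_k=I$. Then
\[
\Pb\big(\|SP_k\|\geq C2^{k/2}\big)\leq e^{-2^{k+1}}\qquad(k\geq0),
\]
by Lemma~\ref{lem:block} when $k<k^*$ and by~\eqref{eq:source} when $k\geq k^*$. Let $j\geq0$ be the least integer with $2^j\geq t$. Outside an event of probability at most $2e^{-2t}\leq e^{-t}$, we have $\|SP_k\|\leq C2^{k/2}$ for all $k\geq j$.

Given $x\in\K$, put $z_j=x$ and $z_k=(I-P_{k-1})x$ for $k>j$. These vectors eventually vanish. The difference $z_k-z_{k+1}$ lies in the range of $P_k$, and both it and $z_{k+1}$ have norm at most $\|z_k\|$. Telescoping gives
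\begin{align*}
|\ip{x}{Sx}|&=\Big|\sum_{k\geq j}\operatorname{Re}\ip{S(z_k-z_{k+1})}{z_k+z_{k+1}}\Big|\leq2\sum_{k\geq j}\|SP_k\|\,\|z_k\|^2\\
&\leq C\Big(2^{j/2}+\sum_{j<k\leq k^*}2^{k/2}\dist(x,E_{k-1})^2\Big)\leq C(\sqrt t+\gamma).
\end{align*}
This proves (a). Integrating the tail gives $\E Z_\K(S)^2\leq C(1+\gamma)^2$.

\paragraph{Finding a hard distribution on $\K$.}
Suppose $0\preceq Q_k\preceq I$ and $\tr Q_k\leq N_k/2$. The spectral subspace $E_k$ of $Q_k$ for $[1/2,1]$ has dimension at most $N_k$, and $\dist(x,E_k)^2\leq2\ip{x}{(I-Q_k)x}$. The minimax theorem and~\eqref{eq:kyfan} therefore give
\[
\gamma\leq2\min_{(Q_k)}\max_{\rho\in\Cc(\K)}\sum_{k<k^*}2^{k/2}\tr\rho(I-Q_k)=2\max_{\rho\in\Cc(\K)}\sum_{k<k^*}2^{k/2}T_\rho(N_k/2).
\]
Fix a maximizer $\rho$. Since $N_{k+2}/2\geq N_k$, shifting the index yields
\[
\gamma\leq C+4\sum_{k<k^*-2}2^{k/2}T_\rho(N_k).
\]

We next reduce the rank to fit the trace budget. Draw $m=\lfloor d'\rfloor$ independent points from a distribution on $\K$ with $\E xx^*=\rho$. Their empirical mean $\hat\rho=\frac1m\sum_ix_ix_i^*$ satisfies $\E\|\hat\rho-\rho\|_{\mathrm{HS}}^2\leq1/m$. Fix a sample with $\|\hat\rho-\rho\|_{\mathrm{HS}}\leq m^{-1/2}$. For $k<k^*-2$ we have $N_k^4\leq m$, so~\eqref{eq:kyfan} gives $T_\rho(N_k)\leq T_{\hat\rho}(N_k)+N_k^{-3/2}$.

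List the positive eigenvalues of $\hat\rho$ in decreasing order. Let $\Pi_k$ project onto the eigenvectors with indices in $(N_k,N_{k+1}]$, and put $s_k=\tr\Pi_k\hat\rho$. Since $T_{\hat\rho}(N_k)=\sum_{l\geq k}s_l$, summing a geometric series gives
\begin{align}\label{eq:hard}
\gamma\leq C+C\sum_{k\geq0}2^{k/2}s_k.
\end{align}
Note also that $\Pi_k\hat\rho\Pi_k\preceq N_k^{-1}\Pi_k$, and that $\Pi:=\sum_k\Pi_k$ has rank at most $d'$.

\paragraph{Constructing the summand.}
Let $x$ be uniform on the sample, and let $\varepsilon$ be an independent random sign. Let $R_k$ project onto the line through $\Pi_kx$ if $\|\Pi_kx\|^2\geq N_k^{-1/2}$, and let $R_k=0$ otherwise. Define
\[
S:=\varepsilon\sum_{k\geq0}a_kR_k,\qquad a_k:=\sqrt{\log N_k}.
\]
We have $R_k\preceq N_k^{1/2}\Pi_kxx^*\Pi_k$, and hence $\E R_k\preceq N_k^{-1/2}\Pi_k$. The $R_k$ are mutually orthogonal, so Lemma~\ref{lem:jump}(a) with $L=\frac12\log N_k$ gives
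\[
\E e^{\theta S}\preceq I+\sum_kN_k^{-1/2}\big(\cosh(\theta a_k)-1\big)\Pi_k\preceq\exp(\theta^2\Pi/2).
\]
The logarithm is operator monotone, so $S\in\Sc(d')$ with $V=\Pi$. Evaluating the quadratic form at $x$ and using~\eqref{eq:hard},
\[
\E Z_\K(S)\geq\sum_ka_k\,\E\ip{x}{R_kx}\geq\sum_ka_k\big(s_k-N_k^{-1/2}\big)\geq c\gamma-C.
\]

The class also contains $S'=g\,x_0x_0^*$, where $x_0\in\K$ and $g$ is standard normal, and $Z_\K(S')=|g|$. Together, $S$ and $S'$ prove the claim on expectations. For (b), take $t_0$ large. If $\gamma\leq\sqrt t$, use $S'$ and $\Pb(|g|\geq\sqrt t)>e^{-t}$. If $\gamma>\sqrt t$, then $\E Z_\K(S)\geq c\gamma$ and $\E Z_\K(S)^2\leq C\gamma^2$. The Paley--Zygmund inequality gives $Z_\K(S)\geq c\gamma/2$ with probability bounded below by a universal constant, which exceeds $e^{-t_0}$.
\end{proof}

The second theorem keeps the exponent in~\eqref{eq:source} and identifies the prefactor with no loss in constants.

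\begin{theorem}\label{thm:tail}
Fix $\hs$, $\K$ and $d'$. Then
\begin{align}\label{eq:limit}
\lim_{r\to\infty}e^{r^2/2}\sup_{S\in\Sc(d')}\Pb\big(Z_\K^+(S)\geq r\big)=\D(\K,d').
\end{align}
With $Z_\K$ in place of $Z_\K^+$, the limit is $2\D(\K,d')$. Sums of two symmetric summands attain both limits. Furthermore, for every $r\geq0$ and $S\in\Sc(d')$,
\begin{align}\label{eq:pac}
\Pb\big(Z_\K^+(S)\geq r\big)\leq\D(\K,d)\,e^{-r^2/2}.
\end{align}
\end{theorem}

\begin{proof}
We prove the upper bounds first.

\paragraph{Proving the upper bounds.}
For any deterministic self-adjoint $H$, Fact~\ref{fact:lieb} gives $\E\tr\exp(H+rS-r^2V/2)\leq\tr e^H$. If $Z_\K^+(S)\geq r$, the matrix in the exponent has an eigenvalue at least $r^2/2+b$, where
\[
b:=\min_{x\in\K}\Big[\ip{x}{Hx}+\frac{r^2}{2}\ip{x}{(I-V)x}\Big].
\]
By Markov's inequality,
\begin{align}\label{eq:markov}
\Pb\big(Z_\K^+(S)\geq r\big)\leq e^{-b}\,\tr(e^H)\,e^{-r^2/2}.
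\end{align}
For compact $\mathcal L\subset\K$ and $M>0$, let $H_{\mathcal L,M}$ equal the matrix $G$ of Fact~\ref{fact:kkt} on the span of $\mathcal L$, and $-MI$ on its orthogonal complement. If $\mathcal L$ is empty, put $H_{\mathcal L,M}=-MI$. Taking $\mathcal L=\K$ gives $b\geq0$, and letting $M\to\infty$ proves~\eqref{eq:pac}.

Now take $r_\nu\to\infty$ and sums $S_\nu\in\Sc(d')$ that realize the upper limit in~\eqref{eq:limit}. After passing to a subsequence, their proxies $V^{(\nu)}$ converge to some $V^{(\infty)}$. The space $E=\ker(I-V^{(\infty)})$ has dimension at most $d'$. Put $\mathcal L=\K\cap E$ and $H=H_{\mathcal L,M}$, so that $\tr e^H\leq\D(\K,d')+de^{-M}$.

The corresponding numbers $b_\nu$ satisfy $\liminf_\nu b_\nu\geq0$. To see this, consider any subsequence along which the minimizers converge, say to $x\in\K$. If $x\in\mathcal L$, then $\ip{x}{Hx}\geq0$, and the second term in $b_\nu$ is nonnegative. Otherwise $\ip{x}{(I-V^{(\infty)})x}>0$ and $b_\nu\to\infty$. By~\eqref{eq:markov}, the upper limit is at most $\D(\K,d')+de^{-M}$, and we let $M\to\infty$. Applying the result to $S$ and $-S$ gives the upper bound for $Z_\K$.

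\paragraph{Proving the lower bounds.}
Let $\rho=\sum_x\mu_xxx^*$ be a finite mixture attaining~\eqref{eq:D}, with entropy $\chi$ and range $E$. Every $x$ of positive weight lies in $E$, and $\rho$ maximizes the entropy over $\Cc(\K\cap E)$. By Fact~\ref{fact:kkt}, the matrix $G=\log\rho+\chi I$ on $E$ satisfies $\ip{x}{Gx}=0$ at all these points. We work on $E$ and extend the summands and their proxies by zero.

Let $L$ be large and put $\omega=1-e^{-(L-\|G\|)/16}$. Take independent $x\sim\mu$ and symmetric $\xi_1,\xi_2\in\{-1,0,1\}$ with
\[
\Pb(\xi_1=1)=\omega e^{\chi-L},\qquad\Pb(\xi_2=1)=\omega e^{-L}.
\]
Define $V_1=\frac12(I-G/L)^{-1}$ and $V_2=I-V_1$, both positive for large $L$, and set
\[
X_1:=\xi_1\sqrt L\,xx^*,\qquad X_2:=\xi_2\,(2LV_2)^{1/2}.
\]
Since $e^\chi\rho=e^G$,
\[
\E e^{\theta X_1}=I+2\omega\,e^{G-LI}\big(\cosh(\theta\sqrt L)-1\big).
\]
On an eigenvector of $G$ with eigenvalue $\lambda$, apply Lemma~\ref{lem:jump}(b) with $L-\lambda$ in place of $L$. This gives $\log\E e^{\theta X_1}\preceq\theta^2V_1/2$. The same lemma, applied in an eigenbasis of $V_2$, gives $\log\E e^{\theta X_2}\preceq\theta^2V_2/2$. As $V_1+V_2$ is the projection onto $E$, the sum $S=X_1+X_2$ belongs to $\Sc(d')$.

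A Taylor expansion shows that
\[
(2LV_2)^{1/2}=\sqrt L\,I-\frac{G}{2\sqrt L}+O(L^{-3/2}),
\]
and the middle term vanishes in the quadratic form at $x$. Hence, on $\{\xi_1=\xi_2=1\}$,
\[
\ip{x}{Sx}\geq2\sqrt L-C_GL^{-3/2},
\]
where $C_G$ depends only on $G$. Given a large $r$, choose $L$ so that the right-hand side equals $r$. Then $2L=r^2/2+o(1)$, and the event has probability
\[
\omega^2e^{\chi-2L}=(1-o(1))\,\D(\K,d')\,e^{-r^2/2}.
\]
On the disjoint and equally likely event $\{\xi_1=\xi_2=-1\}$ we have $\ip{x}{Sx}\leq-r$. This gives the factor two for $Z_\K$.
\end{proof}

In this construction, the first summand spreads its jump over $\K$ and uses the variance unevenly across directions. The second summand spends what is left. The equal-distance property ensures that, to first order, this unevenness costs nothing at any point of the ensemble.

\section{Concentration inequalities for specific sets}

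We now evaluate the two functionals in three cases. The short proofs are in Appendix~\ref{app:cor}. The first case describes when~\eqref{eq:source} admits no improvement.

\begin{corollary}[The sphere and tight frames]\label{cor:sphere}
If $\K$ is the whole sphere and $d\geq d'$, then $1+\gamma(\K,d')\asymp\sqrt{\log(ed')}$ and $\D(\K,d')=\lfloor d'\rfloor$. For general $\K$ and integer $d'$, we have $\D(\K,d')=d'$ if and only if $P/d'\in\Cc(\K)$ for some projection $P$ of rank $d'$.
\end{corollary}

Thus the constant $2$ in~\eqref{eq:source} is optimal. In a fixed space and as $r\to\infty$, the constant $e/(e-1)$ can be replaced by $1+o(1)$ and by nothing smaller. At the other extreme, any polynomial decay of coefficients removes the dimension from the typical size.

\begin{corollary}[Smooth directions]\label{cor:smooth}
Let $\alpha>0$, $B\geq1$ and $\K=\{x:\|x\|=1,\ \sum_jj^{2\alpha}|x_j|^2\leq B\}$. Then $\gamma(\K,d')$ is bounded by a constant that depends only on $\alpha$ and $B$.
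\end{corollary}

Spherical caps interpolate between one direction and the whole sphere. Write $h$ for the binary entropy function.

\begin{corollary}[Caps]\label{cor:cap}
Let $d\geq2$, let $u$ be a unit vector, let $0<s\leq1/2$, and let $\K=\{x:\|x\|=1,\ |\ip{u}{x}|^2\geq1-s\}$. Then
\[
1+\gamma(\K,d)\asymp1+s\sqrt{\log d},\qquad\D(\K,d)=e^{h(s)}(d-1)^s.
\]
\end{corollary}

\section{Comparison to existing work: one dimension is not enough}

Inequality~\eqref{eq:source} uses a single effective dimension for all values of $r$. For general sets, no inequality of that form can be sharp in both regimes. By Theorem~\ref{thm:tail}, a bound $De^{-r^2/2}$ for the tail of $Z_\K^+$ that is valid for all $r$ must have $D\geq\D(\K,d')$. On the cap with $s=(\log d)^{-1/2}$ and $d'=d$ large, such a bound is vacuous until $r$ is of order $(\log d)^{1/4}$. Yet Theorem~\ref{thm:chain} shows that the maximum over this cap is of constant order.

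Inequality~\eqref{eq:pac} is a direct PAC-Bayes consequence of Lieb's theorem, and we claim no novelty for it. What Theorem~\ref{thm:tail} adds is the rank constraint and the matching example for every set. The cap shows that this entropy bound does not capture the typical size. The extra information comes from Lemma~\ref{lem:block}, which uses the bound on $X_i^2$ implied by~\eqref{eq:sg}.

Classical generic chaining also applies, because~\eqref{eq:local} makes the increments of $x\mapsto\ip{x}{Sx}$ sub-Gaussian in the Euclidean metric. It bounds the maximum in terms of the Gaussian width of $\K$, which is of order $\sqrt d$ on the sphere. In~\eqref{eq:gamma}, a whole subspace of dimension $N_k$ costs what a net of $N_k$ points costs in the classical theory.

\section{Gaussian and Hoeffding sums}

The examples above use rare jumps. We now ask whether Gaussian series $S=\sum_ig_iA_i$, with deterministic self-adjoint $A_i$, allow a further improvement. Such a series satisfies the first condition in~\eqref{eq:sg} with $V_i=A_i^2$. Let $\mathcal G(\K,d')$ be the supremum of $\E Z_\K(S)$ over Gaussian series with $\sum_iA_i^2\preceq I$ and $\tr\sum_iA_i^2\leq d'$.

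Up to constants, $\mathcal G$ is also the worst case under the Hoeffding hypothesis of \citet[Corollary 5.1]{MR}, which originates in \citet{Mackey}. There $X_i^2\preceq A_i^2$, and the norm and trace constraints are placed on $V=\frac12\sum_i(A_i^2+\E X_i^2)$. In one direction, Gaussian symmetrization gives $\E Z_\K(\sum_iX_i)\leq\sqrt{2\pi}\,\E Z_\K(\sum_ig_iX_i)$, and $\sum_iX_i^2\preceq2V$ almost surely. In the other, the central limit theorem approximates a Gaussian series by Rademacher series with the same $V$.

\begin{theorem}\label{thm:gauss}
\textup{(a)} For every $\K$ and $d'$,
\[
\frac{c\,(1+\gamma(\K,d'))}{\log\log(16d')}\leq\mathcal G(\K,d')\leq C\,(1+\gamma(\K,d')).
\]
\textup{(b)} For every sufficiently large $d$, there is a finite set $\K$ of unit vectors in $\R^d$ with
\[
\gamma(\K,d)\geq c\log\log d\qquad\text{and}\qquad\mathcal G(\K,d)\leq C.
\]
\end{theorem}

\begin{proof}
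The upper bound in (a) follows from Theorem~\ref{thm:chain}. For the lower bound, consider the Kolmogorov widths $w_N:=\inf_{\dim E\leq N}\max_{x\in\K}\dist(x,E)$. Suppose $2\leq N\leq d'$ and $w_N>0$. Choose $x_1,\dots,x_N\in\K$ successively, each at distance at least $w_N$ from the span of its predecessors. Let $e_1,\dots,e_N$ be their Gram--Schmidt orthonormalization, and put $S=\sum_jg_je_je_j^*$.

For $i<j$, the coefficient of $g_j$ in $\ip{x_j}{Sx_j}-\ip{x_i}{Sx_i}$ is at least $w_N^2$. Sudakov's inequality gives $\mathcal G\geq cw_N^2\sqrt{\log N}$. On the other hand,
\[
\gamma(\K,d')\leq\sum_{N_k\leq d'}2^{k/2}w_{N_k}^2,
\]
and this sum has at most $C\log\log(16d')$ terms. Together with $\mathcal G\geq\E|g|$, this proves (a). Part (b) is proved in Appendix~\ref{app:gap}.
\end{proof}

Both ends of (a) occur: the upper one on the sphere, where $w_N=1$ for $N<d$, and the lower one by (b). The set in (b) carries mass at about $\log\log d$ scales. The summand of Theorem~\ref{thm:chain} is large at all of these scales on the same vector. A Gaussian series can be made large at one scale, but only on so few vectors that the higher scales add little.

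\section{Conclusion}

For sub-Gaussian matrix sums and every compact set of directions, we have found how far the intrinsic dimension inequality can be improved. The typical size is determined up to constants by subspace chaining, and the far-tail prefactor is determined exactly by von Neumann entropy. Gaussian and Hoeffding sums can gain a further factor of order $\log\log d'$ in expectation, and no more.

These results have limits. The upper bounds are proved for matrices, although the constants in Theorems~\ref{thm:chain} and~\ref{thm:gauss} do not depend on their size. Theorem~\ref{thm:tail} gives no rate of convergence that is uniform in $\K$. We have not found a functional that characterizes $\mathcal G(\K,d')$ up to constants, and part (b) of Theorem~\ref{thm:gauss} shows that $\gamma$ is not one. Finally, Lemma~\ref{lem:block} uses independence through decoupling, so the corresponding question under martingale dependence is left open here.

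\appendix

\section{Proof of Lemma~\ref{lem:jump}}\label{app:jump}

For (a), compare the coefficients of $y^{2j}$, $j\geq1$. We need $(4L)^je^{-L}\leq(2j)!/j!$. The left-hand side is at most $(4j/e)^j$, and the right-hand side is at least $\exp\int_j^{2j}\log u\,du=(4j/e)^j$.

For (b), first let $|y|\leq L/2$. Since $e^{L/2}\geq4L$ for $L\geq7$,
\[
p(\cosh y-1)\leq e^{-L}y^2e^{|y|}\leq y^2e^{-L/2}\leq\frac{y^2}{4L}.
\]
If $|y|>L/2$, then $y^2/(4L)$ is at least $L/16$ and at least $|y|-L$. Therefore
\[
e^{y^2/(4L)}-1\geq(1-e^{-L/16})e^{|y|-L}\geq p(\cosh y-1).
\]

\section{Proofs of corollaries}\label{app:cor}

\paragraph{Corollary~\ref{cor:sphere}.}
Bounding every distance by one gives $\gamma\leq C\sqrt{\log(ed')}$. On the sphere, the $k$th term of~\eqref{eq:gamma} equals $2^{k/2}$ at some point whenever $N_k<d$. For $d'\geq4$, the largest $k$ with $N_{k+1}\leq d'$ gives the matching lower bound. The claims on $\D$ follow from $\Ent(\rho)\leq\log\operatorname{rank}\rho$, with equality exactly for normalized projections.

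\paragraph{Corollary~\ref{cor:smooth}.}
Let $E_k$ be spanned by the first $\min(N_k,d)$ coordinates. Then $\dist(x,E_k)^2\leq BN_k^{-2\alpha}$, and $\sum_k2^{k/2}N_k^{-2\alpha}<\infty$.

\paragraph{Corollary~\ref{cor:cap}.}
Taking every $E_k$ to be the line through $u$ gives $\gamma\leq Cs\sqrt{\log d}$. If $N_k\leq d-2$, choose a unit vector $w$ orthogonal to $E_k$ and $u$. The point $\sqrt{1-s}\,u+\sqrt s\,w$ has squared distance at least $s$ from $E_k$, and the largest such $k$ gives the lower bound.

Any $\rho\in\Cc(\K)$ has $s':=1-\ip{u}{\rho u}\leq s$. Passing to the diagonal in a basis containing $u$ does not decrease the entropy, so
\[
\Ent(\rho)\leq h(s')+s'\log(d-1)\leq h(s)+s\log(d-1).
\]
The uniform mixture of the vectors $\sqrt{1-s}\,u\pm\sqrt s\,e_j$, over an orthonormal basis $(e_j)$ of $u^\perp$, attains equality.

\section{Proof of Theorem~\ref{thm:gauss}(b)}\label{app:gap}

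\paragraph{The set.}
Let $K$ be the largest integer with $m:=N_{2K+2}\leq d$, so that $K\asymp\log\log d$ is large. The indices $j,k,l$ below range over $\{K+1,\dots,2K\}$. Choose mutually orthogonal subspaces $B_k\subset\R^d$ of dimension $D_k:=N_{k+1}$, with projections $\Pi_k$, and a unit vector $u$ orthogonal to all of them. This is possible because $1+\sum_kD_k\leq m$. Put $s_k=2^{-k/2}$ and
\[
x=\Big(1-\sum_ks_k\Big)^{1/2}u+\sum_k\sqrt{s_k}\,y_k,
\]
where the $y_k$ are independent and uniform on the unit spheres of the $B_k$. Let $\K$ consist of $m$ independent copies of $x$.

\paragraph{The functional is large.}
The matrix $\rho=\E xx^*$ dominates $(s_k/D_k)\Pi_k$, so $T_\rho(N_k)\geq s_k/2$. With probability at least $3/4$, the empirical mean $\hat\rho$ satisfies $\|\hat\rho-\rho\|_{\mathrm{HS}}\leq2/\sqrt m$. Since $N_k^4\leq m$, inequality~\eqref{eq:kyfan} then gives $T_{\hat\rho}(N_k)\geq s_k/4$. Bounding the maximum in~\eqref{eq:gamma} below by the average over the sample,
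\[
\gamma(\K,d)\geq\sum_k2^{k/2}T_{\hat\rho}(N_k)\geq K/4.
\]

\paragraph{Few points have large variance at a given scale.}
Consider any Gaussian series $S=\sum_ig_iA_i$ with $\sum_iA_i^2\preceq I$. Put $\bar S_l=\tr(\Pi_lS)/D_l$ and
\[
W_{kl}(x)=\ip{y_k}{Sy_l}\quad(k<l),\qquad W_{ll}(x)=\ip{y_l}{Sy_l}-\bar S_l.
\]
For fixed $x$ these are centered Gaussian variables. Denote their variances by $q_{kl}(x)$, and put $\eta=1/\log m$. We claim that, with probability at least $1/2$ over the sample,
\begin{align}\label{eq:count}
\#\{x\in\K:q_{kl}(x)\geq\eta\}\leq D_l^4\quad\text{for all $k\leq l$ and all such series.}
\end{align}

First fix the series. From $\sum_i\ip{y}{A_iy'}^2\leq\|y\|^2\|y'\|^2$ we see that $q_{kl}\leq4$, and that $\sqrt{q_{kl}}$ is $2$-Lipschitz in $y_l$. If $k<l$, the mean of $q_{kl}$ over $y_l$ is $\sum_i\|\Pi_lA_iy_k\|^2/D_l\leq1/D_l$. If $k=l$, the mean is at most $2\sum_i\|\Pi_lA_i\Pi_l\|_{\mathrm{HS}}^2/D_l^2\leq2/D_l$. Since $\eta D_l$ is large, concentration on the sphere gives
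\[
\Pb_x\big(q_{kl}(x)\geq\eta/2\big)\leq2e^{-c\eta D_l}.
\]

As the series varies, the functions $q_{kl}$ stay in a space of quartic forms of dimension at most $D_l^4$. They therefore admit an $\eta/2$-net in the uniform norm, chosen among themselves, with at most $(17/\eta)^{D_l^4}$ elements. The probability that some element of the net is at least $\eta/2$ at $D_l^4$ or more sample points is at most
\[
\big(34\,m\,\eta^{-1}e^{-c\eta D_l}\big)^{D_l^4}\leq e^{-D_l^4}.
\]
Here we used $\log m\leq2^{2K+2}$ and $D_l\geq2^{2^{K+2}}$. Summing over $k\leq l$ proves the claim. Fix a sample for which~\eqref{eq:count} and $\gamma(\K,d)\geq K/4$ both hold.

\paragraph{Every Gaussian series is small.}
Fix a series, and let $\K_j$ be the set of $x\in\K$ with $q_{kj}(x)\geq\eta$ for some $k\leq j$. By~\eqref{eq:count}, $|\K_j|\leq KD_j^4$. There is a random variable $U$ with $\E U\leq C$ such that, simultaneously for all $x\in\K$, all $k\leq l$ and all $j$:
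\begin{enumerate}
\item[(i)] $|W_{kl}(x)|\leq U$ if $q_{kl}(x)<\eta$;
\item[(ii)] $|W_{kl}(x)|\leq2^{k/2}U$;
\item[(iii)] $|W_{kl}(x)|\leq2^{j/2}U$ if $x\in\K_j$.
\end{enumerate}
Indeed, (i) concerns at most $K^2m$ Gaussian variables of variance below $1/\log m$. For (ii), use $|W_{kl}|\leq2\|S\Pi_k\|$ and Lemma~\ref{lem:block}: for $v\geq1$, we have $\|S\Pi_k\|\geq Cv2^{k/2}$ with probability at most $e^{-v^22^k}$, and we sum over $k$. For each $j$, (iii) concerns at most $e^{C2^j}$ Gaussian variables of variance at most $4$, so the same tail estimate applies and we sum over $j$.

Expanding the quadratic form gives
\[
|\ip{x}{Sx}|\leq3\|Su\|+\sum_ls_l|\bar S_l|+2\sum_{k\leq l}\sqrt{s_ks_l}\,|W_{kl}(x)|.
\]
The first two terms do not depend on $x$, and their expectations sum to at most $4$. For the last term, let $j$ be the least index with $x\in\K_j$, or $j=\infty$ if there is none. By (i), the pairs with $l<j$ contribute at most $2U(\sum_k\sqrt{s_k})^2\leq CU$. By (ii) and (iii), the remaining pairs contribute at most
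\[
2U\sum_{l\geq j}\sum_k2^{-(k+l)/4}\,2^{\min(k,j)/2}=2U\sum_{l\geq j}\sum_k2^{-(l-j)/4}\,2^{-|k-j|/4}\leq CU.
\]
Hence $\E Z_\K(S)\leq C$ for every such series, which completes the proof. \qed

\end{document}
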